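# A Subexponential SSLE Algorithm for Randomly Perturbed Quadratic Programs with Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic function, convex or not, subject to $m$ linear complementarity conditions and $p$ linear inequalities. The matrices are arbitrary apart from a normalization. The right-hand sides and the linear cost receive independent Gaussian perturbations of standard deviation $\sigma$. We consider an active-set algorithm that solves only systems of linear equations, starts at a feasible vertex, and may use any pivoting rule. With high probability it reaches an exact strict local minimizer of the perturbed problem after at most
$$\mathrm{poly}(\nu,R,\Delta,1/\sigma)\,\exp\big(O(\sqrt{\nu\log\nu})\big)$$
systems. Here $\nu=2m+p$, $R$ bounds the initial level set, and $\Delta$ is the total decrease of the objective. For a convex objective, the piecewise quadratic programming algorithm satisfies the same bound, counted in subproblems, with $\sqrt{m\log\nu}$ in the exponent. An example needing $2^{\Omega(\sqrt m)}$ iterations from its worst starting vertex shows that the square root cannot be improved. The case $m=0$ gives a subexponential smoothed bound for the simplex method under every pivoting rule.

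**Key words:** active-set algorithm, complementarity constraints, smoothed analysis, sequential systems of linear equations, subexponential complexity

## 1. Introduction

Leader-follower games, bilevel programs and many design problems lead to optimization under complementarity constraints (see [13]). In this paper we treat the quadratic case

$$
\begin{array}{ll}
\min & f(s)=\tfrac12 s^{T}Qs+c^{T}s,\qquad s=(x,y)\in\Re^{n}\times\Re^{m},\\
\text{s.t.} & Ax\le b,\\
& w=Nx+My+q,\\
& 0\le w\perp y\ge 0,
\end{array}\tag{1.1}
$$

where $Q$ is symmetric and $A$ has $p$ rows. The feasible set is a union of up to $2^m$ polyhedra. Visiting all of them solves the problem, and the purpose of a local algorithm is to avoid doing so.

Fukushima, Luo and Pang [7] proposed a smoothing SQP algorithm for these constraints. Li and Jian [12] replaced its subproblems by sequential systems of linear equations (SSLE), and proved global and superlinear convergence. Their results allow a nonquadratic objective. They require $M$ to be a $P_0$ matrix and every accumulation point to satisfy $y_i+w_i>0$ for all $i$, and they do not bound the number of linear systems. The last requirement is not generic. For example, minimizing $2y-x$ subject to $0\le y\perp y-x\ge0$ gives $y=w=0$, and it still does so after any small change of the data.

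Piecewise and active-set algorithms [6, 8, 9, 13, 16] can reach stationary points without this requirement. Their finite convergence arguments rest on the finiteness of the number of pieces, which gives an exponential bound. Bounds polynomial in $1/\varepsilon$ are available for approximate stationarity of a weaker kind, at approximately feasible points [20]. Finding an exact local minimizer is NP-hard, both for bilevel linear programs [17] and for nonconvex quadratic programs [1]. On the other hand, generic data satisfy the linear independence constraint qualification [18]. It is therefore natural to ask whether, for typical data, a local algorithm provably escapes the enumeration.

We answer this question in the smoothed model of Spielman and Teng [19], with only $b$, $q$ and $c$ perturbed. Put $\nu=2m+p$. Given a feasible starting vertex with a bounded level set, we prove the following, up to factors polynomial in $\nu$, $1/\sigma$, the radius of the level set and the total decrease.

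- For every $Q$, an SSLE algorithm finds a strict local minimizer with high probability in $\exp(O(\sqrt{\nu\log\nu}))$ linear systems (Theorem 5.3).
- For positive semidefinite $Q$, the piecewise algorithm does so with $\exp(O(\sqrt{m\log\nu}))$ convex subproblems (Theorem 5.3).
- From a starting vertex that depends on the perturbation, both may need $2^{\Omega(\sqrt m)}$ iterations, even when $Q=0$ and $M$ is a $P$ matrix (Theorem 6.1).

The upper bounds hold simultaneously for all such starting points and all pivoting rules. They assume no matrix class for $M$, no nondegeneracy, and no bound on the condition numbers of submatrices. We know of no earlier subexponential bound for exact local solutions of (1.1) in this generality. The algorithms are classical, and the contribution is their analysis.

Polynomial smoothed bounds for linear programming concern the shadow vertex rule [3, 19], and perturbed right-hand sides were used for that rule in [11]. Lower bounds for other improvement rules, in a different perturbation model, are given in [4]. Our proof borrows an idea from the analysis of local search for max-cut [2, 5]: many linearly independent improvements are unlikely to be small at the same time. Two new difficulties arise here. The iterates depend on the perturbation, and different iterates can be extremely close to one another. We show that a long run must move by a definite distance in many independent directions, and that the iterates witnessing this have a short combinatorial description.

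Section 2 contains the model and some preliminary facts, and Section 3 states the algorithms. Section 4 estimates how degenerate an iterate can be. The upper bounds are proved in Section 5 and the lower bound in Section 6. Section 7 discusses the limits of the results.

## 2. Preliminaries

All norms are Euclidean or spectral, and arithmetic is exact. Let $L=\{1,\dots,\nu\}$ and $\omega=11\nu$. We collect the slacks in the vector

$$
u(s)=(b-Ax,\ y,\ w)=Gs+h,\qquad 
G=\begin{pmatrix}-A&0\\0&I\\N&M\end{pmatrix},\quad h=(b,0,q).
$$

The following assumptions are in force throughout.

**(A1)** $\|Q\|\le1$, $\|A\|\le 1$ and $\|(N\ \ M)\|\le1$.

**(A2)** $(b,q,c)$ is Gaussian with an arbitrary mean and covariance $\sigma^2I$, where $0<\sigma\le1$.

Assumption (A1) only fixes the scale against which $\sigma$ is measured. It gives $\|G\|\le\sqrt3$.

For $T\subseteq L$, write $\bar T=L\setminus T$ and

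$$
D_T=\ker G_{\bar T},\qquad E_T=\{s:u_{\bar T}(s)=0\},\qquad P_T=\{s\in E_T:u(s)\ge0\}.
$$

The *support* of $s$ is $T(s)=\{j:u_j(s)>0\}$. A set is *complementary* if it contains at most one of the two indices of each pair $(y_i,w_i)$. A maximal complementary set $U$, and also its polyhedron $P_U$, is called a *branch*. The feasible set $X$ of (1.1) is the union of the branches.

**DEFINITION 2.1.** A set $T$ is *regular* if the rows of $G_{\bar T}$ are linearly independent and $Q$ is positive definite on $D_T$. In that case $s_T$ denotes the unique minimizer of $f$ on $E_T$. Its *multiplier* is the unique $\lambda$ with $\nabla f(s_T)=G^T\lambda$ and $\lambda_T=0$.

A point $s\in X$ is *basic* if $T(s)$ is regular and $s=s_{T(s)}$. An index $j\notin T(s)$ is *admissible* at $s$ if $T(s)\cup\{j\}$ is complementary.

Regularity depends only on the matrices, and a basic point is determined by its support. Our first lemma gives every slack its own random shift and its own random cost.

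**LEMMA 2.2.** *Let $\tau=\sigma/3$. There are independent random vectors $(h^0,c^0)$, $\xi$ and $\gamma$, with $\xi,\gamma\sim\mathcal N(0,\tau^2I_\nu)$, for which the following holds. After a translation of $s$ depending only on $\xi$, and the addition of a constant to $f$,*

$$
u(s)=Gs+h^0+\xi,\qquad f(s)=\tfrac12s^TQs+(c^0)^Ts+\gamma^Tu(s).\tag{2.1}
$$

*Proof.* Split $\xi=(\xi^b,\xi^y,\xi^w)$ according to the three blocks of $u$, and put $e=(0,\xi^y)\in\Re^{n+m}$. By (A1), the linear map
$$(\xi,\gamma)\mapsto(\xi^b,\ \xi^w-M\xi^y,\ G^T\gamma-Qe)$$
has norm at most $\sqrt6<3$. Its value therefore has covariance $\Sigma\preceq\sigma^2I$. So $(b,q,c)$ can be realized as the sum of this value and an independent Gaussian vector $(b^0,q^0,c^0)$ with covariance $\sigma^2I-\Sigma$. Put $h^0=(b^0,0,q^0)$ and replace $s$ by $s+e$. □

**LEMMA 2.3.** *With probability one:*

(i) *at every $s$, the rows $G_j$ with $u_j(s)=0$ are linearly independent;*

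(ii) *for every regular $T$, the multiplier of $s_T$ has $\lambda_j\ne0$ for all $j\notin T$;*

(iii) *if $Q$ is positive semidefinite, then $f$ has at most one minimizer on each $P_U$, $U\subseteq L$.*

*Proof.* (i) If the rows of $G_S$ are dependent, then $G_Ss=-h^0_S-\xi_S$ is solvable with probability zero.

(ii) By (2.1), neither $s_T$ nor $\lambda_j-\gamma_j$ depends on $\gamma_j$.

(iii) Use the original variables. Suppose there are two minimizers, and let $T$ be the support of their midpoint. Their difference lies in $D_T\cap\ker Q$, so this subspace is nonzero. The gradient at the midpoint is orthogonal to $D_T$, and hence $c$ is orthogonal to $D_T\cap\ker Q$. This has probability zero for each $T$. □

We call such data *generic*. From now on we use (2.1), and we condition on a value of $(h^0,c^0)$ for which almost every $(\xi,\gamma)$ is generic. All estimates will be uniform in this value. The events considered below are semialgebraic, and hence measurable.

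Let $T$ be regular and $\xi$ fixed. Then $s_T$ is an affine function of $\gamma$, and it does not depend on $\xi_T$. Write $v_T(\gamma)=u(s_T)$ and $V_T(\gamma)=f(s_T)$. The function $V_T$ is a polynomial of degree at most two, and

$$
\nabla V_T(\gamma)=v_T(\gamma).\tag{2.2}
$$

**PROPOSITION 2.4.** *Let the data be generic and let $s$ be basic. If $\lambda_j\ge0$ for every admissible $j$, then $s$ is a strict local minimizer of* (1.1). *In particular, $s$ is stationary in the sense of* [12, Definition 2.1]*: $\nabla f(s)^Td\ge0$ for every $d$ tangent to $X$ at $s$.*

*Proof.* Let $T=T(s)$, and let $s+z\in X$ be close to $s$. Every index of $T(s+z)\setminus T$ is admissible, so its multiplier is positive by Lemma 2.3(ii). Choose $\kappa>0$ such that $Q+\kappa G_{\bar T}^TG_{\bar T}$ is positive definite. For small $z\neq0$,
$$
f(s+z)-f(s)=\lambda^Tu(s+z)+\tfrac12z^TQz\ \ge\ \tfrac{\kappa}{2}\|G_{\bar T}z\|^2+\tfrac12z^TQz>0.\qquad\square
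$$

We shall often use the fact that $L$ has at most $\omega^a$ subsets with at most $a$ elements. We also need the following count.

**LEMMA 2.5.** *Let $g_1,\dots,g_\nu$ be polynomials of degree at most two in at most $2k$ real variables. As $\zeta$ varies, the set $\{j:g_j(\zeta)>0\}$ takes at most $\omega^{2k}$ values.*

*Proof.* This is trivial if $\nu<2k$. Otherwise, choose one point $\zeta$ for each value. Subtract from all the polynomials a small positive constant, so that the sets are unchanged and no polynomial vanishes at a chosen point. Warren's theorem [21] states that $\nu\ge D$ polynomials of degree at most $d$ in $D$ variables have at most $(4\mathrm{e}d\nu/D)^D$ sign vectors without zero entries. Apply it with $d=2$ and $D=2k$. □

## 3. Algorithms

Fix $R\ge1$. We consider starting points $\hat s\in X$ with the following property, stated in the original variables.

**(A3)** The set $\{s\in X:f(s)\le f(\hat s)\}$ lies in the ball $\|s\|\le R$.

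After the translation in Lemma 2.2, the center of this ball depends only on $\xi$.

For a regular set $T$ and $j\notin T$, let $d_{T,j}$ be the first component of the unique solution of

$$
\begin{pmatrix}Q&G_{\bar T}^T\\ G_{\bar T}&0\end{pmatrix}\begin{pmatrix}d\\ \pi\end{pmatrix}=\begin{pmatrix}0\\ e_j\end{pmatrix},\tag{3.1}
$$

where $e_j\in\Re^{\bar T}$ is the unit vector with index $j$. This direction depends only on the matrices. It satisfies

$$
Qd_{T,j}\perp D_T,\qquad D_{T\cup\{j\}}=D_T\oplus\Re\, d_{T,j},\qquad \nabla f(s_T)^Td_{T,j}=\lambda_j.\tag{3.2}
$$

The first algorithm is a pivoting method of the type introduced by Keller [10]. Its entering index is restricted so as to preserve complementarity, as in [6].

**ALGORITHM A** (arbitrary $Q$)

*Step 0 (Initialization).* Choose a basic point $s^0=\hat s$, for example a vertex of a branch. Let $i=0$.

*Step 1 (Test).* Compute the multiplier $\lambda$ of $s^i$. If $\lambda_j\ge0$ for every admissible $j$, stop. Otherwise choose, by any rule, an admissible $j$ with $\lambda_j<0$. Let $s=s^i$ and $T=T(s^i)$.

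*Step 2 (Direction).* Compute $d=d_{T,j}$ from (3.1).

*Step 3 (Move).* Let $t$ be the largest nonnegative number with $u(s+td)\ge0$ and $\nabla f(s+td)^Td\le0$, and replace $s$ by $s+td$. If now $\nabla f(s)^Td=0$, go to Step 4. Otherwise remove from $T$ an index $l$ with $u_l(s)=0$ and $G_ld<0$. If the rows of $G_{\bar T}$ are still independent, go to Step 2. If not, go to Step 4.

*Step 4.* Let $s^{i+1}=s$, increase $i$ by one, and go to Step 1.

The second algorithm is the piecewise method of [13], specialized to a convex quadratic objective.

**ALGORITHM B** ($Q$ positive semidefinite)

*Step 0 (Initialization).* Choose $\hat s\in X$ and a branch $U\supseteq T(\hat s)$. Let $i=0$.

*Step 1 (Subproblem).* Compute the minimizer $s^i$ of $f$ on $P_U$, and its multiplier $\lambda$.

*Step 2 (Test).* If $\lambda_j\ge0$ for every admissible $j$, stop. Otherwise choose, by any rule, an admissible $j$ with $\lambda_j<0$ and a branch $U\supseteq T(s^i)\cup\{j\}$. Increase $i$ by one and go to Step 1.

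**LEMMA 3.1.** *Suppose that the data are generic and* (A3) *holds. Both algorithms are well defined, their iterates $s^i$ are basic, and $f(s^{i+1})<f(s^i)$. One iteration of Algorithm A solves at most $\nu+1$ linear systems.*

*Proof.* Consider Algorithm A. We claim that at each visit to Step 2 the set $T$ is regular, $s\in P_{T\cup\{j\}}$, $\nabla f(s)\perp D_T$, and $\nabla f(s)^Td<0$.

At the first visit this follows from (3.2). The step length is finite by (A3), and the first step length is positive. A move along $d$ preserves $\nabla f(s)\perp D_T$. If an index is removed and Step 2 is repeated, then $D_T$ shrinks. The new direction differs from the old one by an element of the old $D_T$, so it has the same negative slope. This proves the claim.

If Step 3 ends with zero slope, then $d^TQd>0$. By (3.2), $Q$ is positive definite on $D_{T\cup\{j\}}$, and $\nabla f(s)$ is orthogonal to this space.

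If Step 3 ends with dependent rows, let $T$ denote the set before $l$ is removed. Then $G_l$ vanishes on $D_T$ while $G_ld\ne0$, so $D_{(T\setminus\{l\})\cup\{j\}}=D_T$.

In both cases $s$ is the unique minimizer of $f$ on an affine set containing $E_{T(s)}$. Thus $s$ is basic by Lemma 2.3(i). Step 2 is visited at most $\nu$ times, and Step 1 needs one more system.

In Algorithm B the minimizer exists by (A3) and is unique by Lemma 2.3(iii). It is then a strict local minimizer on $E_{T(s^i)}$, so it is basic. The direction $d_{T(s^i),j}$ is a feasible descent direction in the next branch. □

Since no support can repeat, both algorithms stop, and Proposition 2.4 applies to the last iterate.

The next lemma says that an iteration of Algorithm A with a small decrease is nearly straight, even if $Q$ is indefinite. For regular $T$ and $z\in D_T$, write $\|z\|_Q=(z^TQz)^{1/2}$.

**LEMMA 3.2.** *In an iteration of Algorithm A, let $T=T(s^i)$ and $\varepsilon=f(s^i)-f(s^{i+1})$. There are a regular set $T'\subseteq T$, a number $\beta$ and a vector $z\in D_T$ such that*
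$$
s^{i+1}=s_T+\beta\, d_{T',j}+z,\qquad \|z\|_Q\le2\nu\sqrt\varepsilon .
$$

*Proof.* Let $d_a$ and $t_a$ be the successive directions and step lengths, and put $\kappa_a=d_a^TQd_a$. The slopes at the two ends of the $a$-th segment are nonpositive and differ by $t_a\kappa_a$. The decrease on this segment is therefore at least $t_a^2|\kappa_a|/2$, so $t_a^2|\kappa_a|\le2\varepsilon$.

For $a<a'$, the difference $d_{a'}-d_a$ lies in $D_T$, and it is $Q$-orthogonal to $d_a$ by (3.2). Hence $\|d_{a'}-d_a\|_Q^2=\kappa_{a'}-\kappa_a$.

Let $t_*$ be the largest step length, with direction $d_*=d_{T',j}$. Then
$$
\|t_a(d_a-d_*)\|_Q^2\le t_a^2|\kappa_a|+t_*^2|\kappa_*|\le4\varepsilon .
$$
Take $\beta=\sum_a t_a$ and $z=\sum_a t_a(d_a-d_*)$. □

## 4. Estimates of Near Degeneracy

Define

$$
\Theta=\min\{3^m2^p,\ 2^m\omega^n\}\ \text{ for Algorithm A},\qquad \Theta=2^m\ \text{ for Algorithm B}.
$$

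In the second case $\Theta$ is the number of branches. In the first it bounds the number of regular complementary sets, because each of them is obtained from a branch by deleting at most $n$ indices.

Fix $0<\delta<1$ and put

$$
k=\left\lceil\sqrt{\frac{\ln(\Theta^2/\delta)}{\ln\omega}}\ \right\rceil,\qquad
r=\tau\omega^{-k-3},\qquad \rho=\frac{r^2}{\omega R},\qquad \eta=r\rho\,\omega^{-7k-5}.\tag{4.1}
$$

Then

$$
\Theta^2\omega^{-k^2}\le\delta,\qquad \rho\le\tau,\qquad \eta\le r^2/\omega^2.\tag{4.2}
$$

We use one elementary bound repeatedly: a $\mathcal N(0,\tau^2I_k)$ vector lies in a given cube of side $2r$ with probability at most $(r/\tau)^k$.

**LEMMA 4.1.** *Let $T'\subseteq T$ be regular, $j\notin T$ and $K\subseteq T$. Each of the following events has probability at most $(r/\tau)^k$.*

(i) *For $|K|=k$: $0<u_l(s_T)\le2r$ for all $l\in K$.*

(ii) *For $|K|=k+1$: $u_K(s_T+\beta d_{T',j}+z)=0$ for some $\beta\in\Re$ and some $z\in D_T$ with $\|z\|_Q\le r$.*

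*Proof.* Part (i) holds because $s_T$ does not depend on $\xi_K$.

For (ii), condition on everything except $(\xi_K,\gamma_K)$. Let the columns of $Z$ be a basis of $D_T$ with $Z^TQZ=I$. Put $B=G_KZ$ and $H=BB^T$, with $H=0$ if $D_T=\{0\}$. Then
$$u_K(s_T)=\text{const}+\xi_K-H\gamma_K .$$
The vector $\zeta=(I+H^2)^{-1/2}(\xi_K-H\gamma_K)$ has law $\mathcal N(0,\tau^2I_{k+1})$. Moreover, $G_Kz=Ba$ with $\|a\|\le r$, and $\|(I+H^2)^{-1/2}B\|\le1$. So the event forces $\zeta$ to lie within distance $r$ of a fixed line. Project onto the $k$-dimensional space orthogonal to that line. □

**LEMMA 4.2.** *Let $Q$ be positive semidefinite, let $U$ be a branch, and let $K\subseteq U$ with $|K|=k$. For each condition below, the probability is at most $(r/\tau)^k$ that the data are generic and $f$ has a minimizer $s$ on $P_U$, with multiplier $\lambda$, satisfying it.*

(i) *$0<u_l(s)\le2r$ for all $l\in K$.*

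(ii) *$u_K(s)=0$, and $\lambda_l\le r$ for all $l\in K$.*

(iii) *$u_K(s)>0$, and some $s'\in P_U$ has $u_K(s')=0$ and $f(s')\le f(s)+r^2$.*

*Proof.* Let $P'$ be obtained from $P_U$ by deleting the inequalities indexed by $K$. It does not depend on $\xi_K$. If $u_K(s)>0$, then by convexity $s$ is the unique minimizer on $P'$.

(i) Condition on everything except $\xi_K$, which changes $f$ only by a constant. The point $s$ is the same for all $\xi_K$ in the event. Hence these $\xi_K$ lie in a cube of side $2r$.

(ii) Condition on everything except $\gamma_K$. In the event, $s$ is the unique minimizer on $P_{U\setminus K}$, where $f$ does not depend on $\gamma_K$. So $s$ is the same for all $\gamma_K$ in the event. By Lemma 2.3(i), so is $\lambda_K-\gamma_K$. Since $0\le\lambda_l\le r$, these $\gamma_K$ lie in a cube of side $r$.

(iii) We use Minty's change of variables [15]. Condition on everything except $\zeta=(\xi_K-\gamma_K)/\sqrt2$; in particular, fix $\xi_K+\gamma_K$. The conditional law of $\zeta$ is $\mathcal N(0,\tau^2I_k)$.

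Take two values $(\xi_K,\gamma_K)$ and $(\tilde\xi_K,\tilde\gamma_K)$ in the event, with points $s'$ and $\tilde s'$. Each point is within $r^2$ of optimality on $P'$ for its own objective. Adding the two inequalities gives
$$
(\gamma_K-\tilde\gamma_K)^TG_K(s'-\tilde s')\le2r^2 .
$$
Both $\gamma_K-\tilde\gamma_K$ and $G_K(s'-\tilde s')$ equal $\tilde\xi_K-\xi_K$. Therefore $\|\zeta-\tilde\zeta\|\le2r$, and the event confines $\zeta$ to a cube of side $2r$. □

**PROPOSITION 4.3.** *For either algorithm there is a set $\mathcal G$ of generic pairs $(\xi,\gamma)$, of probability at least $1-\delta/2$, with the following properties for all runs satisfying* (A3).

(P1) *On $\mathcal G$, every iterate has fewer than $k$ slacks in $(0,2r]$.*

(P2) *On $\mathcal G$, if $f(s^i)-f(s^{i+1})\le\eta$, then $T(s^i)$ and $T(s^{i+1})$ differ in at most $3k$ indices.*

(P3) *Fix $\xi$, and let $\gamma$ range over a set of diameter at most $\rho\sqrt\nu$ with $(\xi,\gamma)\in\mathcal G$. The iterates for all these $\gamma$ have together at most $\Theta\omega^{3k}$ different supports.*

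*Proof.* For Algorithm A, remove from the generic pairs all the events of Lemma 4.1 with $T$ complementary. For Algorithm B, remove all the events of Lemma 4.2. In either case the probability removed is at most
$$
3\Theta^2\nu^{k+2}(r/\tau)^k\le3\Theta^2\omega^{-k^2}11^{-3k}\le\delta/2 .
$$
Property (P1) is immediate.

*Algorithm A.* By (4.2) we have $2\nu\sqrt\eta\le r$. Lemmas 3.2 and 4.1(ii) then show that an iteration with decrease at most $\eta$ removes at most $k$ indices from the support. It adds at most one. This gives (P2). Property (P3) holds because there are at most $\Theta$ supports altogether.

*Algorithm B.* Let $(\xi,\gamma)\in\mathcal G$, and let $s$ minimize $f$ on a branch $P_U$. Suppose that $s'\in P_U$ satisfies $f(s')\le f(s)+r^2$ and has fewer than $k$ slacks in $(0,2r]$. We claim that

$$
|T(s)\,\triangle\,T(s')|\le3k.\tag{4.3}
$$

By convexity,
$$
r^2\ge f(s')-f(s)\ge\sum_{l\in T(s')\setminus T(s)}\lambda_lu_l(s'),
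$$
and all the terms are nonnegative. Each index in the sum thus has $\lambda_l\le r$ or $u_l(s')\le r$. Since the events of Lemma 4.2(ii) were removed, there are fewer than $2k$ such indices. Since those of Lemma 4.2(iii) were removed, $|T(s)\setminus T(s')|<k$. This proves (4.3).

Taking $s=s^{i+1}$ and $s'=s^i$ gives (P2).

For (P3), let $s$ and $s'$ be iterates that minimize on the same branch, for two vectors $\gamma$ and $\gamma'$ of the given set. They lie in the same ball of radius $R$. With $f$ the objective belonging to $\gamma$,
$$
f(s')-f(s)\le(\gamma-\gamma')^T\big(u(s')-u(s)\big)\le\rho\sqrt\nu\cdot2\sqrt3R\le r^2 .
$$
By (4.3), each of the $\Theta$ branches contributes at most $\omega^{3k}$ supports. □

## 5. Subexponential Convergence

Put $W=\omega^{3k}$. A *window* is a sequence of $W+1$ consecutive iterates in a run satisfying (A3). We renumber them $s^0,\dots,s^W$ and write $u^i=u(s^i)$. The window is *flat* if $f(s^0)-f(s^W)\le\eta$.

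For $v\in\Re^\nu$, let $S(v)=\{j:v_j>r\}$. By (P1), every iterate $s$ on $\mathcal G$ satisfies

$$
\|u(s)-v\|\le r\quad\Longrightarrow\quad S(v)\subseteq T(s)\ \text{ and }\ |T(s)\setminus S(v)|<k.\tag{5.1}
$$

**LEMMA 5.1.** *On $\mathcal G$, every window has indices $i_0=0,i_1,\dots,i_k$ and a set $I\subseteq L$ with $|I|=k$ such that:*

(i) *for $a=1,\dots,k$, we have $i_a\geq 1$, and $u^{i_a-1}$ is within distance $r$ of the affine hull of $u^{i_0},\dots,u^{i_{a-1}}$;*

(ii) *the $k\times k$ matrix with rows $(u^{i_a}-u^0)_I$, $a=1,\dots,k$, has determinant at least $(r/\sqrt\nu)^k$ in absolute value.*

*Proof.* Consider an affine subspace of dimension less than $k$. By Lemma 2.5, $S(v)$ takes at most $\omega^{2k}$ values on it. By (5.1), the iterates whose slack vectors are within distance $r$ of it have at most $\omega^{2k}\omega^k=W$ different supports. The window has $W+1$ different supports, so some $u^i$ is farther away than $r$.

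We may therefore define $i_a$ as the first index for which $u^{i_a}$ is at distance greater than $r$ from the affine hull of $u^{i_0},\dots,u^{i_{a-1}}$. Part (i) follows. The vectors $u^{i_a}-u^0$ span a parallelepiped of $k$-dimensional volume greater than $r^k$. Part (ii) follows from the Cauchy–Binet formula, which has at most $\nu^k$ terms. □

**LEMMA 5.2.** *The probability that $(\xi,\gamma)\in\mathcal G$ and a flat window exists is at most $\delta/2$.*

*Proof.* Fix $I$ with $|I|=k$. Let $\mathcal B_I$ be the set of pairs in $\mathcal G$ having a flat window for which Lemma 5.1 holds with this $I$. With such a window we associate the tuple
$$(T_0,\dots,T_k),\qquad T_a=T(s^{i_a}).$$
Fix $\xi$ and $\gamma_{L\setminus I}$, and let $\gamma_I$ range over a cube $C$ of side $\rho$.

*Counting the tuples.* We count all the tuples that occur for some $\gamma_I\in C$ with $(\xi,\gamma)\in\mathcal B_I$. By (P3), there are at most $\Theta\omega^{3k}$ choices of $T_0$.

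Suppose $T_0,\dots,T_{a-1}$ are given. By Lemma 5.1(i), $u^{i_a-1}$ is within distance $r$ of a point
$$
v=v_{T_0}(\gamma)+\sum_{t=1}^{a-1}\alpha_t\big(v_{T_t}(\gamma)-v_{T_0}(\gamma)\big).
$$
The coordinates of $v$ are polynomials of degree at most two in $(\gamma_I,\alpha)$, which are fewer than $2k$ variables. By Lemma 2.5, $S(v)$ takes at most $\omega^{2k}$ values as both $\gamma_I$ and $\alpha$ vary.

The window is flat, so (5.1) and (P2) show that $T_a$ differs from $S(v)$ in at most $4k$ indices. There are thus at most $\omega^{6k}$ choices of $T_a$, and at most $\Theta\omega^{3k+6k^2}$ tuples.

*The measure belonging to one tuple.* Define the polynomial map
$$
\Psi(\gamma_I)=\big(V_{T_a}(\gamma)-V_{T_0}(\gamma)\big)_{a=1}^k ,
$$
of degree at most two. By (2.2), its Jacobian has rows $(v_{T_a}(\gamma)-v_{T_0}(\gamma))_I$. Any $\gamma_I$ that produces this tuple lies in
$$
\Omega=\big\{\gamma_I:\ \Psi(\gamma_I)\in[-\eta,0]^k,\ \ |\det\Psi'(\gamma_I)|\ge(r/\sqrt\nu)^k\big\}.
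$$
By Bézout's theorem, each value of $\Psi$ has at most $2^k$ preimages with nonsingular Jacobian. The area formula gives
$$\mathrm{vol}(\Omega)\le(2\eta\sqrt\nu/r)^k .$$

*Summation.* Partition $\Re^I$ by the grid $\rho\mathbb Z^I$. The sum over all its cubes of the maximum of the density of $\gamma_I$ is at most
$$
\Big(\frac1\rho+\frac{2}{\tau\sqrt{2\pi}}\Big)^k\le\Big(\frac2\rho\Big)^k .
$$
There are at most $\nu^k$ sets $I$. By (4.1) and (4.2), the probability in question is at most
$$
\nu^k\Big(\frac2\rho\Big)^k\,\Theta\omega^{3k+6k^2}\Big(\frac{2\eta\sqrt\nu}{r}\Big)^k
=\Theta\omega^{-k^2}\Big(\frac{4\nu^{3/2}}{\omega^2}\Big)^k\le\frac\delta2.\qquad\square
$$

We can now state the main result.

**THEOREM 5.3.** *Assume* (A1) *and* (A2)*, and fix $R\ge1$ and $0<\delta<1$. Consider Algorithm A with $\Theta=\min\{3^m2^p,2^m\omega^n\}$, or, if $Q$ is positive semidefinite, Algorithm B with $\Theta=2^m$. With probability at least $1-\delta$, every run from a starting point satisfying* (A3) *stops at a strict local minimizer of* (1.1) *after at most*

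$$
\omega^{30}\Big(1+\frac{R\Delta}{\sigma^3}\Big)\exp\Big(13\sqrt{\ln\omega\cdot\ln(\Theta^2/\delta)}\Big)\tag{5.2}
$$

*iterations. Here $\Delta\le R^2+2R\|c\|$ is the total decrease of $f$ in the run. Each iteration of Algorithm A solves at most $\nu+1$ linear systems.*

*Proof.* By Proposition 4.3 and Lemma 5.2, with probability at least $1-\delta$ the data are generic and no flat window exists. Then every $W$ consecutive iterations decrease $f$ by more than $\eta$, so there are at most $W(1+\Delta/\eta)$ iterations. By (4.1),
$$
1/\eta=27R\sigma^{-3}\omega^{10k+15}\le R\sigma^{-3}\omega^{10k+17}.
$$
The number of iterations is therefore at most $\omega^{13k+17}(1+R\Delta\sigma^{-3})$. The definition of $k$ gives (5.2). The remaining statements follow from Lemma 3.1 and Proposition 2.4. □

With $\delta=2^{-\nu}$ for Algorithm A and $\delta=2^{-m}$ for Algorithm B, we obtain the bounds announced in Section 1.

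When $m=0$, Algorithm A is a local method for nonconvex quadratic programming. If also $Q=0$, it is the simplex method.

**COROLLARY 5.4.** *Let $\|A\|\le1$, let $(b,c)$ be Gaussian with covariance $\sigma^2I$, $0<\sigma\le1$, and fix $R\ge1$. The following holds with probability at least $1-(11p)^{-n}$. If $\{x\in\Re^n:Ax\le b\}$ lies in the ball $\|x\|\le R$, then every path of edges of this polytope along which $c^Tx$ strictly decreases has length at most*
$$
\big(1+2R^2\|c\|\sigma^{-3}\big)\,(11p)^{30+23\sqrt n}.
$$

*Proof.* For generic data, every such path is the beginning of a run of Algorithm A. Apply Theorem 5.3 with $\Theta\le\omega^n$, $\delta=\omega^{-n}$ and $\Delta\le2R\|c\|$. □

## 6. A Lower Bound

We first describe a standard folding construction. Let $0\le x_0\le1$ and

$$
t_1=x_0-\beta_1,\qquad t_i=|t_{i-1}|-\beta_i\quad(i=2,\dots,\ell).\tag{6.1}
$$

Suppose $\beta_i=2^{-i}$. By induction, $t_\ell$ alternates between $2^{-\ell}$ and $-2^{-\ell}$ as $x_0$ runs through the multiples of $2^{1-\ell}$ in $[0,1]$. Each absolute value costs one complementarity pair. So, without perturbation, minimizing $-x_0$ branch by branch takes exponentially many iterations.

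Noise in the $\beta_i$ destroys this example. We repair it by adding two-valued variables that can cancel the noise. A smoothed lower bound of the same order for a local search for max-cut was obtained by Michel and Scott [14].

**THEOREM 6.1.** *Let $\ell\ge3$ and $m=3\ell^2+\ell$. There are matrices satisfying* (A1)*, with $n\le m$, $p\le2m$, $Q=0$ and $M$ a triangular $P$ matrix, and a mean for $(b,q,c)$, with the following property. For $0<\sigma\le m^{-3}$, with probability at least $1-1500m^{-2}$:*

(i) *$X$ lies in the ball of radius $m$;*

(ii) *some branch has a vertex from which every run of either algorithm takes at least $2^{\sqrt m/2-2}$ iterations, with $\Delta\le2$.*

*Proof. The problem.* The upper-level variables are $x_0\in[0,1]$ and *selectors* $x_{ia}\in[-1,1]$, for $1\le i\le\ell$ and $1\le a\le3\ell$. The lower-level variables are $y_i$ and $y_{ia}$. Define the linear forms
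$$
\hat\beta_i=\sum_a0.6^ax_{ia},\qquad \hat t_1=x_0-\hat\beta_1,\qquad \hat t_i=2y_{i-1}-\hat t_{i-1}-\hat\beta_i ,
$$
and put
$$
w_i=y_i-\hat t_i+q_i,\qquad w_{ia}=y_{ia}-x_{ia}+q_{ia}.
$$
The mean of $q$ is zero, and the mean objective is
$$-x_0+3\sum_{i,a}(x_{ia}-2y_{ia}).$$
The matrix $M$ is unit lower triangular. Dividing the inequalities and the expressions for $w$ by $3m$ gives (A1), and this does not affect the iterates. We argue with the undivided data.

There are at most $5m$ random entries, each with standard deviation at most $3m\sigma$. By Chebyshev's inequality, with probability at least $1-1500m^{-2}$ they are all within $1/(10\ell)$ of their means. Assume this, and assume that the data are generic.

On $X$ we have $y_{ia}=\max\{x_{ia}-q_{ia},0\}$. The numbers $t_i=y_i-w_i$ satisfy (6.1) with
$$\beta_i=\hat\beta_i+q_i+q_{i-1},\qquad q_0=0 .$$
Also $|x_{ia}|\le1.1$, $|\beta_i|\le2$ and $|t_i|\le2\ell+1.1$. These bounds give (i).

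*Cancelling the noise.* Each selector has a positive and a negative bound, both of modulus between $0.9$ and $1.1$. For each $i$, start with the residual $2^{-i}-q_i-q_{i-1}$. For $a=1,2,\dots,3\ell$ in turn, put $x_{ia}$ at the bound having the sign of the residual, and subtract $0.6^ax_{ia}$ from the residual.

By induction, the residual has modulus at most $2\cdot0.6^a$ before step $a$ and at most $1.1\cdot0.6^a$ after it. Hence
$$
\sum_i|\beta_i-2^{-i}|\le1.1\,\ell\cdot0.6^{3\ell}<2^{-\ell}.
$$
Let $\mathcal C$ be the curve of feasible points with these selector values, parametrized by $x_0$. Along $\mathcal C$, the sign of $t_\ell$ alternates at the $2^{\ell-2}+1$ multiples of $2^{1-\ell}$ in $[1/4,3/4]$. We start at the point of $\mathcal C$ with the smallest $x_0$, which is a vertex.

*The iterates stay on $\mathcal C$.* Consider a branch that meets $\mathcal C$, and let $\chi$ be the sum of the distances of the selectors from their chosen values. On this branch, $y$ is affine in $x$, and each $t_i$ has the form
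$$\pm x_0+\sum_{i'\le i}\pm\beta_{i'} .$$
So every constraint on $x_0$ moves by at most $\chi$ when the selectors move. Moreover,
$$f=\text{const}-\kappa x_0+g,\qquad \tfrac12\le\kappa\le\tfrac32,$$
where $g$ depends only on the selectors and $g\ge2\chi$.

Moving the selectors thus costs at least $2\chi$ and gains at most $3\chi/2$. The minimizer on the branch therefore lies on $\mathcal C$. This settles Algorithm B.

In Algorithm A the iterates are vertices. At a vertex on $\mathcal C$, either a bound on $x_0$ is active or $y_i=w_i=0$ for some $i$. The direction that releases a selector bound keeps these constraints active, so it changes $x_0$ by at most $\chi$. Its slope is positive, and it is never chosen. Every other direction keeps the selectors fixed.

*Counting.* The objective decreases along $\mathcal C$ with slope between $-3/2$ and $-1/2$. So neither algorithm stops before $x_0$ reaches its upper bound, and $\Delta\le2$.

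The starting point and the iterates form a polygonal path in $\mathcal C$, and each of its segments lies in one branch. On a branch, $t_\ell$ does not change sign, so a segment contains at most one of the $2^{\ell-2}+1$ points above. At least $2^{\ell-2}$ iterations are needed, and $\ell\ge\sqrt m/2$. □

## 7. Concluding Remarks

Suppose that $p=O(m)$, and that $R$, $\|c\|$ and $1/\sigma$ are polynomially bounded in $m$. Theorems 5.3 and 6.1 then place the smoothed number of iterations of both algorithms, over the worst problem and starting point, between $\exp(\Omega(\sqrt m))$ and $\exp(O(\sqrt{m\log m}))$. A small perturbation of the vectors in (1.1) thus rules out exponential behavior, but it does not make these algorithms polynomial.

The results have the following limits. The objective is quadratic, and a feasible starting point must be supplied. The point returned is an exact local minimizer of the perturbed problem, and it need not be close to a local minimizer of the mean problem. The constants in (5.2) are large, so the bound is asymptotic. Nothing is claimed about the smoothing algorithm of [12] itself.

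Two questions remain open. The first is whether the factor $\sqrt{\log\nu}$ in the exponent is necessary. The second is whether a starting point chosen independently of the perturbation allows a better bound; the starting vertex in Theorem 6.1 depends on it.

## References

1. Ahmadi, A.A. and Zhang, J. (2022), On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming* 195, 783–792.
2. Angel, O., Bubeck, S., Peres, Y. and Wei, F. (2017), Local max-cut in smoothed polynomial time. In: *Proceedings of the 49th ACM Symposium on Theory of Computing*, 429–437.
3. Bach, E. and Huiberts, S. (2025), Optimal smoothed analysis of the simplex method. In: *Proceedings of the 66th IEEE Symposium on Foundations of Computer Science*.
4. Christ, M. and Yannakakis, M. (2022), The smoothed complexity of policy iteration for Markov decision processes. arXiv:2212.00083.
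5. Etscheid, M. and Röglin, H. (2017), Smoothed analysis of local search for the maximum-cut problem. *ACM Transactions on Algorithms* 13(2), Article 25.
6. Fang, H., Leyffer, S. and Munson, T. (2012), A pivoting algorithm for linear programming with linear complementarity constraints. *Optimization Methods and Software* 27, 89–114.
7. Fukushima, M., Luo, Z.Q. and Pang, J.S. (1998), A globally convergent sequential quadratic programming algorithm for mathematical programs with linear complementarity constraints. *Computational Optimization and Applications* 10, 5–34.
8. Fukushima, M. and Tseng, P. (2002), An implementable active-set algorithm for computing a B-stationary point of a mathematical program with linear complementarity constraints. *SIAM Journal on Optimization* 12, 724–739.
9. Hu, Z., Liu, X., Zeng, S. and Zhang, J. (2026), Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888.
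10. Keller, E.L. (1973), The general quadratic optimization problem. *Mathematical Programming* 5, 311–337.
11. Kelner, J.A. and Spielman, D.A. (2006), A randomized polynomial-time simplex algorithm for linear programming. In: *Proceedings of the 38th ACM Symposium on Theory of Computing*, 51–60.
12. Li, J.L. and Jian, J.B. (2005), A superlinearly convergent SSLE algorithm for optimization problems with linear complementarity constraints. *Journal of Global Optimization* 33, 477–510.
13. Luo, Z.Q., Pang, J.S. and Ralph, D. (1996), *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, Cambridge.
14. Michel, L. and Scott, A., Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. Preprint.
15. Minty, G.J. (1962), Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29, 341–346.
16. Nurkanović, A. and Leyffer, S. (2025), A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835.
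17. Prokopyev, O.A. and Ralphs, T.K., On the complexity of finding locally optimal solutions in bilevel linear optimization. Preprint.
18. Scholtes, S. and Stöhr, M. (2001), How stringent is the linear independence assumption for mathematical programs with complementarity constraints? *Mathematics of Operations Research* 26, 851–863.
19. Spielman, D.A. and Teng, S.H. (2004), Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51, 385–463.
20. Wang, J., Themelis, A. and Patrinos, P. (2026), A smoothed augmented Lagrangian method for mathematical programs with vertical complementarity constraints. arXiv:2610.18048.
21. Warren, H.E. (1968), Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 167–178.
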